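# The Worst-Case Constant of Norm Minimization in Convex Vector Optimization with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm-minimization algorithm for convex vector optimization with $q$ objectives has error $O(k^{2/(1-q)})$ after $k$ cuts. We determine how the constant in this bound depends on the norm when $q$ is large. The error is measured relative to the circumradius, and the worst case is taken over problems, initial weights and tie-breaking. For a norm with unit ball $B$, the best constant as $k\to\infty$ is $\lambda_qM(B)$, up to a factor $1+O(\log q/q)$. Here $M(B)\le1$ is the normalized Mahler volume, and $\lambda_q$ does not depend on the norm and satisfies $1/2\le\lambda_q\le1+O(q^{-1/2})$. For $\ell_p$ norms, restricting to the Pareto order halves the constant, to the same accuracy. In both settings the ratio of the $\ell_p$ constant to the Euclidean one tends to $2(p-1)^{1/p}/(p\sin(\pi/p))$ as $q\to\infty$. Thus $p=2$ is asymptotically the worst exponent. We also construct a fixed problem on which no polyhedral outer approximation improves on our upper bound by more than a factor $2+o(1)$.

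## 1 Introduction

The algorithm of Ararat, Ulus and Umer [3, 4] approximates a compact slice $A\subset\mathbb R^q$ of the upper image of a convex vector optimization problem by polytopes $P_0\supseteq P_1\supseteq\cdots\supseteq A$. Each step projects a farthest vertex onto $A$ and cuts at the projection. Alshahrani [1] obtained the estimate
$$\delta_H(P_k,A)\le(\Lambda+o(1))\,k^{2/(1-q)}$$
for all $\ell_p$ norms with $1<p<\infty$. The exponent cannot be improved for smooth bodies [12], so a better general bound must have a better constant.

The constant in [1] contains a norm equivalence factor that grows with $q$ when $p>2$. That paper suggests that $p=2$ gives the best constants. It asks for the sharp dependence of $\Lambda$ on $p$ and $q$, and whether the norm equivalence bound is tight [1, Section 7, problem (iii)].

We address this question for large $q$. Let $\Lambda(p,q)$ be the least constant for which the estimate holds uniformly over all slices of $\ell_p$ circumradius at most one and all admissible runs (Section 2.2).

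*Main result* (Theorem 7 and Corollary 8). *There are numbers $\lambda_q$ with $1/2\le\lambda_q\le1+O(q^{-1/2})$ such that, uniformly in $p\in[1,\infty]$,*
$$\Lambda(p,q)=\Bigl(1+O\Bigl(\frac{\log q}{q}\Bigr)\Bigr)\,\lambda_q\;\frac{2(p-1)^{1/p}}{p\sin(\pi/p)}.$$

The last factor equals $1$ at $p=2$ and decreases to the limiting value $2/\pi$ at both endpoints. The growth caused by norm equivalence is therefore absent, and in high dimension the Euclidean norm has the largest constant.

The proof applies the Euclidean intermediary of [1] locally, with an inner product adapted to each small piece of the boundary. Adding up the pieces leaves only two quantities: the volume available to the support points and the volume available to the cut normals. Optimal transport shows that both volumes can be used in full.

### 1.1 Related Work

For the Euclidean norm, Ararat et al. [4, Theorem 7.2] obtain the constant $16R(q\kappa_q/\kappa_{q-1})^{2/(q-1)}$, where $R$ is the circumradius and $\kappa_q$ is the volume of the Euclidean unit ball. This tends to $16R$, whereas our upper bound tends to $R$. Their estimate is transferred to inner-product norms and to adaptive metrics in [2]. Packing the sums of support points and normals goes back to Bronshtein and Ivanov [8].

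For a fixed smooth body, the asymptotics of best approximation are classical [12]. The efficiency of adaptive methods on smooth bodies and balls is studied by Efremov and Kamenev [10, 13]. Naszódi, Nazarov and Ryabogin [18] show that $e^{O(q)}\varepsilon^{-(q-1)/2}$ vertices suffice to approximate a centered convex body in its own gauge. Their proof also uses the volume product. It is an existence result and does not identify the base of the exponential.

We borrow several ideas. Our cut sequences are a form of the convexly separated sequences of [5]. The localization in Lemma 1 parallels the upper semicontinuity of affine surface area [16], and the extremal role of transport maps there is the one found by Kim, McCann and Warren [14]. Lemma 2 combines Blichfeldt's method [6] with the harmonic weights used for triangular truncation [15]. Restricting to a thin shell, at a cost polynomial in the dimension, is used by Giladi et al. [11].

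### 1.2 Contributions

1. We determine the dependence of the worst-case constant on the norm, up to a factor $1+O(\log q/q)$. This is done for all norms when the ordering cone may vary, and for $\ell_p$ norms with the Pareto cone (Theorem 7).
2. We construct a fixed problem that comes within a factor $2+o(1)$ of this constant for every polyhedral outer approximation method (Theorem 9).
3. We give a bound with an absolute constant that holds for every norm as soon as it falls below the circumradius (Theorem 6).

The matching lower bound in Theorem 7 uses a problem and initial weights that depend on $k$. Theorem 9 does not. We do not determine $\lambda_q$ beyond the stated bounds.

### 1.3 Organization

Section 2 defines the constants and an auxiliary configuration called a chain. Section 3 counts chains and relates them to runs of the algorithm. Section 4 proves the main results, and Section 5 lists open questions.

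## 2 Preliminaries

Put $d=q-1$. Unless stated otherwise, $q\ge3$. We write $|\cdot|$ for Euclidean length and for volume. The norm $\|\cdot\|$ on $\mathbb R^q$ has unit ball $B$, and its dual $\|\cdot\|_*$ has unit ball $B^\circ$. Hausdorff distances are taken in $\|\cdot\|$. The notation $a\simeq b$ means $|\log(a/b)|\le c\log q/q$ for an absolute constant $c$.

### 2.1 The Problem and the Algorithm

We use the setting of [1, 4]. The ordering cone $C$ is solid, pointed and polyhedral, with dual cone $C^+$. The feasible set $\mathcal X$ is a convex body, and the objective $\Gamma:\mathcal X\to\mathbb R^q$ is continuous and $C$-convex. The upper image and its slice are
$$\mathcal P=\Gamma(\mathcal X)+C,\qquad A=\mathcal P\cap\{y:\langle\bar w,y\rangle\le\gamma\},$$
where $\bar w\in\operatorname{int}C^+$ and $\langle\bar w,\Gamma(\cdot)\rangle<\gamma$ on $\mathcal X$.

An *admissible* $P_0$ is a bounded intersection of the slicing halfspace with finitely many weighted-sum halfspaces
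$$\{y:\langle\omega,y\rangle\ge\min\nolimits_{\mathcal P}\langle\omega,\cdot\rangle\},\qquad\omega\in C^+\setminus\{0\}.$$
At step $k$, the algorithm chooses a vertex $v_k$ of $P_k$ farthest from $A$ and a point $y_k\in A$ nearest to it. Thus $h_k:=\|v_k-y_k\|=\delta_H(P_k,A)$. If $h_k>0$, it chooses an outer normal $w_k$ with
$$\|w_k\|_*=1,\qquad\langle w_k,v_k-y_k\rangle=h_k,\qquad\langle w_k,y-y_k\rangle\le0\quad(y\in A),$$
and sets $P_{k+1}=P_k\cap\{y:\langle w_k,y-y_k\rangle\le0\}$. For a smooth norm this is the gradient cut of [1]. If $h_k=0$, we put $P_{k+1}=P_k$. Any sequence obtained in this way from an admissible $P_0$ is a *run*.

### 2.2 Worst-Case Constants

We treat two classes together, distinguished by a parameter $\sigma$.

- **Class (G):** the norm is arbitrary, all ordering cones are allowed, and $\sigma=1$.
- **Class (P):** the norm is $\ell_p$ with $1\le p\le\infty$, the cone is $\mathbb R^q_+$, and $\sigma=1/2$.

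Fix a class and a norm. Let $E_k$ be the supremum of $\delta_H(P_k,A)$ over all runs on problems of the class for which $A$ lies in a translate of $B$. Define
$$\Lambda(B)=\limsup_{k\to\infty}k^{2/d}E_k,\qquad\underline\Lambda(B)=\liminf_{k\to\infty}k^{2/d}E_k,\qquad M(B)=\Bigl(\frac{|B|\,|B^\circ|}{\kappa_q^2}\Bigr)^{1/q}.$$
We write $\Lambda(p,q)$ for $\Lambda(B)$ when the norm is $\ell_p$. By scaling, a slice of circumradius $R$ has error at most $RE_k$. The Blaschke–Santaló inequality states that $M(B)\le1$.

### 2.3 Tools from Convex Geometry

Class (G) and $M(B)$ are invariant under linear changes of coordinates. Using an Auerbach basis, we may therefore assume
$$\|y\|_\infty\le\|y\|\le\|y\|_1,\qquad\|w\|_\infty\le\|w\|_*\le\|w\|_1.\tag{1}$$
For $\ell_p$ this already holds. Identify $\mathbb R^d$ with $e_q^\perp$, and let $\Pi$ be any map that deletes one coordinate. Then
$$|\Pi B|\le\tfrac q2|B|,\qquad|B\cap\mathbb R^d|\ge\tfrac12|B|,\tag{2}$$
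and likewise for $B^\circ$. Indeed, the Steiner symmetral of $B$ contains a double cone of total height $2$ over $\Pi B$, and the central section of $B$ is the largest among parallel sections.

We use three published results.

**(F1) Milman's ellipsoid theorem** [19, Chapter 7]. There is an absolute constant $c$ with the following property. For each symmetric convex body $K\subset\mathbb R^d$ there is a centered ellipsoid $\mathcal E$ such that $c^d$ translates of $\mathcal E$ cover $K$ and $c^d$ translates of $\mathcal E^\circ$ cover $K^\circ$.

**(F2) Brenier's theorem with Caffarelli's regularity** [7, 9]. For convex bodies $X,S\subset\mathbb R^d$ there is a convex $F\in C^2(\operatorname{int}X)$ with $\nabla F(\operatorname{int}X)\subseteq\operatorname{int}S$ and $\det\nabla^2F=|S|/|X|$.

**(F3) Moreau's decomposition** [17]. For convex $f:\mathbb R^d\to\mathbb R$, each $z$ is uniquely $x(z)+s(z)$ with $s(z)\in\partial f(x(z))$. The point $x(z)$ minimizes $f+\frac12|\cdot-z|^2$. Both maps are $1$-Lipschitz gradients of convex functions, and $s$ is the gradient of $z\mapsto f(x(z))+\frac12|s(z)|^2$.

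### 2.4 Chains

**Definition.** An *$\varepsilon$-chain* is a finite sequence $(x_i,s_i,t_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ such that
$$D_{ij}:=t_j-t_i-\langle s_i,x_j-x_i\rangle$$
is nonnegative for all $i,j$ and at least $\varepsilon$ for $i<j$. Let $N(X,S;\varepsilon)$ be the greatest length of an $\varepsilon$-chain with all $x_i\in X$ and all $s_i\in S$.

Subsequences of chains are chains. For $i\ne j$ we have $\langle x_i-x_j,s_i-s_j\rangle=D_{ij}+D_{ji}\ge\varepsilon$. Hence, for every symmetric positive definite $T$,
$$|T(x_i-x_j)+T^{-1}(s_i-s_j)|\ge2\sqrt\varepsilon.\tag{3}$$
This is the Euclidean intermediary of [1], with a free choice of inner product. Also, for $r>0$, $a,b\in\mathbb R^d$ and $t^0\in\mathbb R$, the map
$$(x,s,t)\mapsto\bigl(a+rT^{-1}x,\;b+rTs,\;t^0+r\langle b,T^{-1}x\rangle+r^2t\bigr)\tag{4}$$
multiplies every $D_{ij}$ by $r^2$.

Let $Q=[0,1]^d$. A chain is *$\eta$-regular* if for each $i$ there is $u_i\in Q$ such that $|x_i-u_i|$, $|s_i-u_i|$ and $|t_i-\frac12|u_i|^2|$ are at most $\eta$. Let $n(\eta,\varepsilon)$ be the greatest length of an $\eta$-regular $\varepsilon$-chain, and put
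$$\beta_d=\inf_{\eta>0}\limsup_{\varepsilon\to0}\varepsilon^{d/2}n(\eta,\varepsilon),\qquad\lambda_q=(\beta_d\kappa_d)^{2/d},\qquad\Omega=\beta_d\bigl(\sigma^d|B|\,|B^\circ|\bigr)^{1/2}.$$
These numbers are finite by (3). Only $\Omega$ depends on the norm and the class.

## 3 Geometric Lemmas

### 3.1 Counting Chains

**Lemma 1 (Counting law).** *For all convex bodies $X,S\subset\mathbb R^d$,*
$$\lim_{\varepsilon\to0}\varepsilon^{d/2}N(X,S;\varepsilon)=\beta_d\sqrt{|X|\,|S|}.$$

*Proof.* *Step 1 (A limiting density).* Take longest $\varepsilon_n$-chains along a sequence $\varepsilon_n\to0$ that realizes the upper limit. The functions $f_n(x)=\max_i(t_i+\langle s_i,x-x_i\rangle)$ have a common Lipschitz constant. They satisfy $f_n(x_i)=t_i$ and $s_i\in\partial f_n(x_i)$. After subtracting constants and passing to a subsequence, $f_n$ converges locally uniformly to a convex function $f$.

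Let $x(\cdot),s(\cdot)$ be the maps of (F3) for $f$. The corresponding maps for $f_n$ converge to them locally uniformly, by strong convexity of the minimization problem in (F3). With $z_i=x_i+s_i$, it follows that
$$(x_i,s_i,t_i)-\bigl(x(z_i),s(z_i),f(x(z_i))\bigr)\to0\quad\text{uniformly in }i.\tag{5}$$
By (3), the $z_i$ are $2\sqrt{\varepsilon_n}$-separated. A subsequence of the measures $\varepsilon_n^{d/2}\sum_i\delta_{z_i}$ therefore converges weakly to a measure $\mu$ with bounded density $\rho$. It is supported in $Z=\{z:x(z)\in X,\ s(z)\in S\}$, and its mass is the upper limit in question.

*Step 2 (Local bound).* Almost every $z_0$ is a Lebesgue point of $\rho$ at which $x(\cdot)$ has a derivative $H$. This matrix is symmetric, and $0\preceq H\preceq I$. Put $G=(H(I-H))^{1/2}$. We claim that
$$\rho(z_0)\le\beta_d\det G.\tag{6}$$
By (4) with $r=1$ and $T=I$, we may assume $z_0=x(z_0)=s(z_0)=0$ and $f(0)=0$. Then (F3) gives
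$$x(z)=Hz+o(|z|),\qquad s(z)=(I-H)z+o(|z|),\qquad f(x(z))=\tfrac12|Gz|^2+o(|z|^2).$$

Suppose that $G$ is invertible. Put $T=H^{-1/2}(I-H)^{1/2}$, so that $TH=T^{-1}(I-H)=G$. Fix $\eta>0$, and consider the members with $z_i\in rG^{-1}Q$. For small $r$ and then large $n$, the triples $(Tx_i/r,\,T^{-1}s_i/r,\,t_i/r^2)$ form an $\eta$-regular $(\varepsilon_n/r^2)$-chain. This follows from (5), with $u_i=Gz_i/r$. Hence
$$\mu(rG^{-1}Q)\le r^d\limsup_{\varepsilon\to0}\varepsilon^{d/2}n(\eta,\varepsilon).$$
Divide by $|rG^{-1}Q|=r^d/\det G$, and let $r\to0$ and then $\eta\to0$. This gives (6).

Suppose that $G$ is singular. Take a positive definite $T$ that commutes with $H$, and put $L=TH+T^{-1}(I-H)$. For small $r$ and then large $n$, the points $Tx_i+T^{-1}s_i$ with $z_i\in rL^{-1}Q$ lie within $\eta r$ of $rQ$. By (3) and a volume comparison, $\rho(z_0)\le\det L/\kappa_d$. Since $H$ has an eigenvalue $0$ or $1$, we can make $\det L$ arbitrarily small. So (6) holds in this case too.

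*Step 3 (Integration).* The fibers $\xi+\partial f(\xi)$ of $x(\cdot)$ are convex, so $x(\cdot)$ is injective on the set where $\det H>0$. The area formula gives $\int_Z\det H\le|X|$. In the same way $\int_Z\det(I-H)\le|S|$. By (6) and the Cauchy–Schwarz inequality, $\int\rho\le\beta_d\sqrt{|X||S|}$.

*Step 4 (Lower bound).* Take $F$ from (F2), and put $J=|S|/|X|$. Fix a small $\delta>0$ and a convex body $U\subset\operatorname{int}X$ with $|U|\ge(1-\delta)|X|$. Below, $c,c'>0$ depend only on $F$ and $U$. Choose $\eta$ much smaller than $\delta^2$. Fix an $\eta$-regular $\varepsilon_0$-chain with $\varepsilon_0\le\eta$ and length at least $(\beta_d-\delta)\varepsilon_0^{-d/2}$.

Choose finitely many disjoint cubes in $U$ of total volume at least $(1-2\delta)|X|$. Take them so small that on each cube $\nabla^2F$ is within $\eta$ of its value $T^2$ at the center. Put $r=\sqrt{\varepsilon/\varepsilon_0}$, and pack each cube with nonoverlapping cells $a+rT^{-1}[-\delta,1+\delta]^d$. For small $\varepsilon$ there are at least
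$$(1-3\delta)(1+2\delta)^{-d}\,r^{-d}\,|X|\sqrt J$$
cells in all. In each cell place the image of the fixed chain under (4), with $b=\nabla F(a)$ and $t^0=F(a)$.

Each copy is an $\varepsilon$-chain. By Taylor's formula, its members satisfy
$$|s-\nabla F(x)|\le c'\eta r,\qquad|t-F(x)|\le c'\eta r^2.$$
In particular $s\in S$ for small $\varepsilon$. For members of different cells, $\ell:=|x_i-x_j|\ge c\delta r$. Strong convexity of $F$ on $U$ gives
$$D_{ij}\ge c\ell^2-c'\eta r\ell-2c'\eta r^2\ge\eta r^2\ge\varepsilon,$$
by the choice of $\eta$. The copies can therefore be concatenated into one $\varepsilon$-chain. Counting its members and letting $\delta\to0$ completes the proof. ∎

Let $\Delta_d$ be the greatest density of a packing of equal balls in $\mathbb R^d$. A saturated packing shows that $\Delta_d\ge2^{-d}$.

**Lemma 2 (The universal factor).** *We have $\frac12\le2\Delta_d^{2/d}\le\lambda_q\le1+O(q^{-1/2})$.*

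*Proof.* Any $\sqrt{2\varepsilon}$-separated points $u_i\in Q$ give an $\varepsilon$-chain $(u_i,u_i,\frac12|u_i|^2)$. Hence $\beta_d\kappa_d\ge2^{d/2}\Delta_d$, which is the lower bound.

For the upper bound, consider an $\varepsilon$-chain of length $L\ge3$ whose points $\alpha_i=(x_i+s_i)/2$ lie in a Euclidean ball of radius $r$. We show that
$$r^2\ge\theta\varepsilon,\qquad\theta:=\frac{\log L-1}{\log L+4}.\tag{7}$$
By (4), assume $\sum x_i=\sum s_i=0$. Write $\mathbf x,\mathbf s,\boldsymbol\alpha\in\mathbb R^{dL}$ for the stacked vectors. Then $|\boldsymbol\alpha|^2\le Lr^2$, and
$$\langle\mathbf x,\mathbf s\rangle=\frac1L\sum_{i<j}\langle x_i-x_j,s_i-s_j\rangle\ge0.$$
Read indices modulo $L$, and let $\Sigma$ be the cyclic shift. For every $m\ge1$,
$$\langle\mathbf s,(I-\Sigma^m)\mathbf x\rangle=\sum_iD_{i,i+m}\ge(L-m)\varepsilon.$$
Multiply by $a^m/m$, where $a=1-1/L$, and sum over $m$. This gives
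$$\langle\mathbf s,W\mathbf x\rangle\ge L(\log L-1)\varepsilon,\qquad W:=(\log L)I+\log(I-a\Sigma).$$
The matrix $W$ is normal. Its eigenvalues have real parts in $[0,\log2L]$ and imaginary parts in $[-\pi/2,\pi/2]$. Its symmetric part $W_1$ and antisymmetric part $W_2$ therefore satisfy
$$\langle\mathbf s,W_1\mathbf x\rangle\le\langle\boldsymbol\alpha,W_1\boldsymbol\alpha\rangle\le(\log2L)|\boldsymbol\alpha|^2,\qquad\langle\mathbf s,W_2\mathbf x\rangle\le\tfrac\pi4\bigl(|\mathbf x|^2+|\mathbf s|^2\bigr)\le\pi|\boldsymbol\alpha|^2.$$
Since $\log2+\pi<4$, (7) follows.

By (7), in any $\varepsilon$-chain the open balls of radius $\sqrt{\theta\varepsilon}$ around the $\alpha_i$ cover no point $L$ times. In an $\eta$-regular chain the $\alpha_i$ lie within $\eta$ of $Q$. Comparing volumes gives $\beta_d\kappa_d\theta^{d/2}\le L$, that is, $\lambda_q\le L^{2/d}/\theta$. Take $L=\lceil e^{\sqrt d}\rceil$. ∎

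### 3.2 From Runs to Chains

An *$\varepsilon$-cut sequence* is a finite sequence $(u_i,w_i)\in B\times B^\circ$ such that $\langle w_i,u_i-u_j\rangle$ is nonnegative for all $i,j$ and at least $\varepsilon$ for $i<j$.

**Lemma 3 (Cut sequences).**

(i) *If a run has $A\subseteq B$ and $h_k\ge\varepsilon$, then $w_0,\dots,w_k$ are the normals of an $\frac{\varepsilon}{1+\varepsilon}$-cut sequence.*

(ii) *There is an absolute constant $c_0$ such that, for all $q\ge2$, all norms and all $\varepsilon\le1$, every $\varepsilon$-cut sequence has length at most $(c_0/\varepsilon)^{d/2}$.*

(iii) *As $\varepsilon\to0$, every $\varepsilon$-cut sequence has length at most $(\sqrt e+o(1))\,q^4\Omega\,\varepsilon^{-d/2}$, provided in class (P) that all $w_i\in\mathbb R^q_-$.*

*Proof.* (i) For $j\le k$, put $u_j=y_j+\varepsilon(v_j-y_j)/h_j\in P_j$. For all $i,j$,
$$\langle w_i,u_j\rangle\le\langle w_i,y_i\rangle+\varepsilon=\langle w_i,u_i\rangle.$$
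If $i<j$, then $u_j$ satisfies cut $i$, so $\langle w_i,u_j\rangle\le\langle w_i,u_i\rangle-\varepsilon$. Now divide the $u_j$ by $1+\varepsilon$.

For (ii) and (iii), discard the last member. The remaining $w_i$ are nonzero, and we may enlarge them to have dual norm one. By (1), each then has a coordinate $l$ with $1/q\le|w_{il}|\le1$. Multiply $w_i$ by a factor in $[1,1+1/q]$ so that this coordinate becomes a multiple $a\in[-1,1]$ of $q^{-2}$. These operations preserve the defining inequalities.

There are at most $2q^3$ pairs $(l,a)$. For the members with a given pair, let $\Pi$ delete coordinate $l$, and put
$$(x_i,s_i,t_i)=(\Pi u_i,\ \Pi w_i,\ -au_{il}).$$
Then $D_{ij}=\langle w_i,u_i-u_j\rangle$. So these members form an $\varepsilon$-chain with $x_i\in\Pi B$ and $s_i\in(1+1/q)\Pi B^\circ$.

(iii) In class (P), the $s_i$ also lie in one orthant, which divides the available volume by $2^d$. By Lemma 1 and (2), each of the chains has length at most $(\frac12\sqrt e+o(1))\,q\Omega\varepsilon^{-d/2}$. Sum over the pairs $(l,a)$.

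(ii) Put $K=\Pi B$, so that $K^\circ=B^\circ\cap e_l^\perp$. By (1), $\Pi B^\circ\subseteq2K^\circ$, and hence $s_i\in3K^\circ$. Take $\mathcal E$ from (F1), and let the positive definite matrix $T$ map it onto the Euclidean unit ball. The points $Tx_i+T^{-1}s_i$ lie in a union of $c^{2d}$ balls of radius $4$. By (3), there are at most $c^{2d}(5/\sqrt\varepsilon)^d$ of them. The factor $2q^3$ and the discarded member are absorbed in $c_0$. ∎

### 3.3 From Chains to Runs

Put $\tau=1/q$ and $X=B\cap\mathbb R^d$. Write points of $\mathbb R^q$ as $(x,\zeta)$, and let $\mathbf 1$ be the all-ones vector. We use the following data.

| Class | $S$ | $C$ | $\bar w$ |
|---|---|---|---|
| (G) | $B^\circ\cap\mathbb R^d$ | $\{(x,\zeta):4\lVert x\rVert_1\le\tau\zeta\}$ | $e_q$ |
| (P) | $(B^\circ\cap\mathbb R^d_-)-3\tau^2\mathbf 1$ | $\mathbb R^q_+$ | $\mathbf 1$ |

In both cases $e_q\in C$. By (1) and (2),
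$$|X||S|\ge\tfrac14\sigma^d|B||B^\circ|,\qquad|\langle\bar w,y\rangle|\le q\|y\|\quad(y\in\mathbb R^q),\qquad\|z\|\le2\langle\bar w,z\rangle\quad(z\in C).\tag{8}$$
If $s$ is within $\ell_\infty$ distance $2\tau^2$ of $S$, then $w=(s,-\tau)$ satisfies
$$\tau\le\|w\|_*\le1+6\tau,\qquad\langle w,z\rangle\le-\tau^2\|z\|\quad(z\in C).\tag{9}$$
The norm bounds follow from (1). For the last inequality, in class (P) every coordinate of $w$ is at most $-\tau^2$. In class (G), we have $\langle w,(x,\zeta)\rangle\le2\|x\|_1-\tau\zeta\le-\tau\zeta/2$ and $\|(x,\zeta)\|\le(1+\tau/4)\zeta$.

To turn a chain into a run, we need an initial polytope whose defining halfspaces support the upper image. We achieve this by placing the points in well-separated parallel layers.

**Lemma 4 (Layering).** *Let $\varepsilon$ be sufficiently small, and put $\varepsilon'=\varepsilon/(1+6\tau)$. There are a number $\gamma_0$ and pairs $(v_i,w_i)$, $0\le i<n$, with $n\ge N(X,S;\varepsilon)/(240q^7)$, such that:*

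(a) *$\|v_i\|\le1+3\tau$ and $\gamma_0\le\langle\bar w,v_i\rangle\le\gamma_0+\tau$;*

(b) *$\|w_i\|_*=1$, and $\langle w_i,z\rangle\le-\tau^2\|z\|/(1+6\tau)$ for $z\in C$;*

(c) *$\langle w_i,v_i-v_j\rangle\ge\varepsilon'$ if $i<j$;*

(d) *$\langle w_i,v_i-v_j\rangle>\varepsilon'\|w_i-w_j\|_*$ if $i\ne j$;*

(e) *$\langle w_i,v_i-v_j\rangle\ge2\varepsilon'$ if $v_i$ and $v_j$ have different first coordinates.*

*Proof.* *Step 1 (Three modifications).* Start with a longest $\varepsilon$-chain for $X,S$, and put $b=\tau^2\sqrt\varepsilon/4$.

First replace $(x,s,t)$ by $(x+\tau^2s,\ s,\ t+\frac12\tau^2|s|^2)$. This adds $\frac12\tau^2|s_i-s_j|^2$ to $D_{ij}$.

Next choose a translate of the grid $3q\sqrt\varepsilon\,\mathbb Z$, and keep the members whose first $x$-coordinate is within $b$ of it. By averaging, some translate keeps a fraction at least $1/(6q^3)$. Move these coordinates onto the grid, changing $t$ so that each affine function $t+\langle s,\cdot-x\rangle$ stays the same. This changes $D_{ij}$ by at most $b|s_i-s_j|$.

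Finally replace $(x,s,t)$ by $(x,\ s+\tau^2x,\ t+\frac12\tau^2|x|^2)$, and denote the result by $(\tilde x_i,\tilde s_i,\tilde t_i)$. This adds $\frac12\tau^2|\tilde x_i-\tilde x_j|^2$ to $D_{ij}$.

For $i\ne j$ put $R_{ij}^2=|s_i-s_j|^2+|\tilde x_i-\tilde x_j|^2$. Just before the move onto the grid, the corresponding quantity was at least $2\varepsilon$, because the triples formed an $\varepsilon$-chain. Hence $R_{ij}\ge\sqrt{2\varepsilon}-2b\ge\sqrt\varepsilon$, and
$$\tilde D_{ij}\ge D_{ij}+\tfrac12\tau^2R_{ij}^2-bR_{ij}\ge D_{ij}+\tfrac14\tau^2R_{ij}^2.\tag{10}$$
Both $x_i$ and $s_i$ have moved by at most $2\tau^2$ in $\ell_\infty$. So $\|\tilde x_i\|\le1+2\tau$, and (9) applies to $\tilde s_i$.

*Step 2 (A thin slab).* Since $\tilde D_{ij}\ge0$,
$$\tilde t_i-\tilde t_j\le\langle\tilde s_i,\tilde x_i-\tilde x_j\rangle\le2(1+6\tau)(1+2\tau)\le10.$$
After subtracting a constant, we can keep a fraction $1/(10q^2)$ of the members with $0\le\tilde t_i\le\tau^2$. Put
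$$v_i=(\tilde x_i,\ \tilde t_i/\tau),\qquad w_i=\frac{(\tilde s_i,-\tau)}{\|(\tilde s_i,-\tau)\|_*}.$$
Then $\|v_i\|\le1+3\tau$ and $|\langle\bar w,v_i\rangle|\le2q$. Keeping a further fraction $1/(4q^2)$ gives (a) and the bound on $n$. Part (b) follows from (9).

*Step 3 (Separation).* We have $\langle w_i,v_i-v_j\rangle\ge\tilde D_{ij}/(1+6\tau)$, so (10) gives (c). It also gives (e), since $R_{ij}\ge3q\sqrt\varepsilon$ in that case. For (d), use $|\tilde s_i-\tilde s_j|\le2R_{ij}$ together with (1) and (9) to get $\|w_i-w_j\|_*\le4q^{3/2}R_{ij}$. On the other hand, $\tilde D_{ij}\ge\frac14\tau^2\sqrt\varepsilon R_{ij}$. Thus (d) holds for small $\varepsilon$. ∎

**Lemma 5 (Realization).** *Let $\varepsilon$ be sufficiently small, and take $n,\varepsilon'$ from Lemma 4. The class under consideration contains a linear problem with $A\subseteq(1+12\tau)B$ and a run on it with $\delta_H(P_k,A)=\varepsilon'$ for all $k<n$.*

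*Proof.* *Step 1 (The problem).* Choose $\nu_j$ with $\|\nu_j\|=\langle w_j,\nu_j\rangle=1$, and define
$$y_j=v_j-\varepsilon'\nu_j,\qquad g_i(y)=\langle w_i,y-v_i\rangle+\varepsilon'.$$
By (d),
$$g_i(y_j)=-\langle w_i,v_i-v_j\rangle+\varepsilon'\langle w_j-w_i,\nu_j\rangle\le0,$$
with equality for $i=j$. Let $V$ be the convex hull of all the $v_j$ and $y_j$, and put
$$\mathcal O=V+C,\qquad\mathcal P=\{y\in\mathcal O:g_i(y)\le0\text{ for all }i\}.$$
Then $y_j\in\mathcal P$, $\mathcal P+C=\mathcal P$, and $g_i\le\varepsilon'$ on $\mathcal O$. By (b),
$$y\in\mathcal O,\quad z\in C,\quad\|z\|\ge q^2\varepsilon\quad\Longrightarrow\quad y+z\in\mathcal P.\tag{11}$$
For small $\varepsilon$, (a) gives
$$\gamma_0-\tau<\langle\bar w,y\rangle<\gamma_0+2\tau\quad\text{for all }y\in V+q^2\varepsilon B.\tag{12}$$

Let $\mathcal X=\mathcal P\cap\{\langle\bar w,\cdot\rangle\le\gamma_0+2\tau\}$, let $\Gamma$ be the identity, and put $\gamma=\gamma_0+3\tau$. The set $\mathcal X$ is a polytope with nonempty interior. Consider a point $y+z\in\mathcal P$ with $y\in V$ and $z\in C$. If $\|z\|>q^2\varepsilon$, shorten $z$ to that length. By (11) and (12), the resulting point lies in $\mathcal X$. Hence the upper image $\mathcal X+C$ equals $\mathcal P$.

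Set $P_0=\mathcal O\cap\{\langle\bar w,\cdot\rangle\le\gamma\}$. If $y+z\in P_0$ with $y\in V$ and $z\in C$, then $\langle\bar w,z\rangle\le4\tau$, so $\|z\|\le8\tau$ by (8). Thus $A\subseteq P_0\subseteq(1+12\tau)B$.

*Step 2 ($P_0$ is admissible).* The inner facet normals of $\mathcal O$ lie in $C^+$. It therefore suffices to show that every facet of $\mathcal O$ meets $\mathcal P$. For an unbounded facet this follows from (11). It is also clear for a facet containing some $y_j$.

Any other facet is the convex hull of some of the $v_j$. These cannot all have the same first coordinate, since the facet would then have normal $\pm e_1$ and contain a ray in direction $e_q\in C$. So the facet contains points $v_j,v_{j'}$ with different first coordinates. For each $i$, (e) applies to at least one of them. Hence $g_i(v_j)+g_i(v_{j'})\le0$ for all $i$, and their midpoint lies in $\mathcal P$.

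*Step 3 (The run).* Every point of $P_0$ is within $\varepsilon'$ of $A$. Indeed, by (11), a point of $P_0\setminus A$ has the form $y+z$ with $y\in V$, $z\in C$ and $\|z\|<q^2\varepsilon$. Replace each $v_j$ by $y_j$ in a convex combination representing $y$. This moves the point by at most $\varepsilon'$ into $\mathcal P$, and by (12) into $A$.

Put $P_k=P_0\cap\{g_i\le0\text{ for }i<k\}$. For $k<n$, (c) gives $v_k\in P_k$. By (b) and (d), $v_k$ is the unique maximizer of $g_k$ on $\mathcal O$, so it is a vertex of $P_k$. Its distance from $A$ is at least $g_k(v_k)=\varepsilon'$, and $y_k$ attains this value. Thus $v_k$ is a farthest vertex, and $(v_k,y_k,w_k)$ is a valid step of the algorithm. Its cut is $\{g_k\le0\}$, which produces $P_{k+1}$. ∎

## 4 Main Results

We begin with a bound that involves no limit.

**Theorem 6 (An absolute constant).** *There is an absolute constant $c_1$ such that, for every $q\ge2$, every norm and every run on a slice of circumradius $R$,*
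$$\delta_H(P_k,A)\le c_1R\,k^{2/(1-q)}\qquad\text{whenever }c_1k^{2/(1-q)}\le1.$$

*Proof.* By translating and scaling, assume $R=1$ and $A\subseteq B$. Parts (i) and (ii) of Lemma 3, whose proofs apply for $q\ge2$, give $h_k/(1+h_k)\le c_0k^{-2/d}$. Take $c_1=2c_0$. ∎

**Theorem 7 (Dependence on the norm).** *Let $q\ge3$. In class (G), with $\sigma=1$, and in class (P), with $\sigma=1/2$, the worst-case constants of Section 2.2 satisfy*
$$\underline\Lambda(B)\simeq\Lambda(B)\simeq\sigma\,\lambda_q\,M(B).$$
*The factor $\lambda_q$ depends only on $q$, and $\frac12\le\lambda_q\le1+O(q^{-1/2})$.*

*Proof.* *Step 1 (Normalization).* By (1), $1/q\le M(B)\le q$. Also, $\kappa_q/\kappa_d$ has order $q^{-1/2}$. Hence
$$\Omega^{2/d}=\sigma\lambda_q(\kappa_q/\kappa_d)^{2/d}M(B)^{q/d}\simeq\sigma\lambda_qM(B).\tag{13}$$

*Step 2 (Upper bound).* Consider a run with $A\subseteq B$ and $h_k\ge\varepsilon$. We claim that
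$$k\le2q^4\Omega\,\varepsilon^{-d/2}\tag{14}$$
for all $\varepsilon$ below a threshold that depends only on the norm and the class. In class (G) this follows from Lemma 3(i) and (iii).

In class (P), let $\mathcal H=\{\langle\bar w,\cdot\rangle=\gamma\}$. If $y_j\notin\mathcal H$, then $y_j+z\in A$ for all small $z\in\mathbb R^q_+$, so $w_j\in\mathbb R^q_-$. Lemma 3(i) and (iii) bound the number of these indices.

Divide the indices with $y_j\in\mathcal H$ into at most $9^q$ groups, within each of which $\|w_i-w_j\|_*\le1/2$. We always have $\langle w_i,y_i-y_j\rangle\ge0$. For $i<j$ in one group,
$$\langle w_i,y_i-y_j\rangle\ge\langle w_i,v_j-y_j\rangle\ge h_j/2\ge\varepsilon/2.$$
Fix $y^0\in A\cap\mathcal H$. The points $(y_j-y^0)/2$ of one group, with the restrictions of the $w_j$, form an $\varepsilon/4$-cut sequence in the $(q-1)$-dimensional normed space $\mathcal H-y^0$. By Lemma 3(ii), all groups together contain at most $9^q(4c_0/\varepsilon)^{(d-1)/2}=o(\varepsilon^{-d/2})$ indices. This proves (14) in class (P).

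It follows from (14) that $\Lambda(B)\le(2q^4\Omega)^{2/d}$.

*Step 3 (Lower bound).* By Lemma 1 and (8), the number $n$ of Lemma 4 exceeds $\Omega\varepsilon^{-d/2}/(500q^7)$ for all small $\varepsilon$. Given a large $k$, choose $\varepsilon$ so that this quantity equals $k$. Apply Lemma 5, and scale the problem by $(1+12\tau)^{-1}$. This gives
$$\underline\Lambda(B)\ge\frac{\bigl(\Omega/(500q^7)\bigr)^{2/d}}{(1+6\tau)(1+12\tau)}.$$

*Step 4 (Assembly).* The bounds of Steps 2 and 3 are both $\simeq\Omega^{2/d}$. Apply (13) and Lemma 2. ∎

Since $M(B)\le1$, no norm has a constant in class (G) that exceeds the Euclidean one by more than a factor $1+O(\log q/q)$. For $\ell_p$ the comparison is explicit.

**Corollary 8 ($\ell_p$ norms).** *Put*
$$m(p)=\frac{2(p-1)^{1/p}}{p\sin(\pi/p)}\quad(1<p<\infty),\qquad m(1)=m(\infty)=\frac2\pi.$$
*In both classes, $\Lambda(p,q)\simeq\sigma\lambda_qm(p)$ uniformly in $p\in[1,\infty]$. Hence*
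$$\lim_{q\to\infty}\frac{\Lambda(p,q)}{\Lambda(2,q)}=m(p).$$
*The function $m$ is strictly increasing on $[1,2]$ and strictly decreasing on $[2,\infty]$.*

*Proof.* Put $a=1/p$, and let $x!$ denote the factorial extended by Euler's gamma function. The $\ell_p$ ball has volume $(2\,a!)^q/(qa)!$. Stirling's formula gives $\log x!=x\log x-x+O(\log(2+x))$ for $x\ge0$. Hence $|B|^{1/q}\simeq2\,a!\,(e/(qa))^a$, uniformly in $a\in[0,1]$, with the limiting value at $a=0$. The dual ball corresponds to $1-a$, so
$$M(B)\simeq\frac2\pi\cdot\frac{a!}{a^a}\cdot\frac{(1-a)!}{(1-a)^{1-a}}=m(p).$$
The last equality uses $a!\,(1-a)!=\pi a(1-a)/\sin\pi a$. Theorem 7 now gives the asymptotic statements.

The function $\log(a!/a^a)$ has second derivative $\sum_{j\ge1}(j+a)^{-2}-1/a<0$. So $\log m$ is a strictly concave function of $a$, symmetric about $a=1/2$. ∎

For the exponents tested in [1], the limiting ratios are as follows.

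| $p$ | $1.25$ | $1.5$ | $2$ | $3$ | $4$ | $8$ |
|---|---|---|---|---|---|---|
| $m(p)$ | $0.90$ | $0.97$ | $1$ | $0.97$ | $0.93$ | $0.83$ |

The runs in Lemma 5 start from a polytope with many facets and then stall. The next result shows that such a choice of problem, initialization and ties accounts for at most a factor $2+o(1)$ in Theorem 7.

**Theorem 9 (A fixed problem for all methods).** *Let $q\ge3$, and fix a norm in class (G) or (P). The class contains a problem with $A\subseteq B$ such that*
$$\liminf_{k\to\infty}\;k^{2/d}\inf_P\delta_H(P,A)\ge\Bigl(1-O\Bigl(\frac{\log q}q\Bigr)\Bigr)\frac\sigma2\,M(B).$$
*The infimum is over all polytopes $P\supseteq A$ with at most $k$ facets, and the implied constant is absolute.*

*Proof.* *Step 1 (The problem).* Take $X,S,C,\bar w$ from Section 3.3 and $F$ from (F2), and put $J=|S|/|X|$. Choose a convex body $U\subset\operatorname{int}X$ with $|U|\ge|X|/2$. Define
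$$v(x)=(x,\ F(x)/\tau),\qquad w(x)=(\nabla F(x),\ -\tau).$$
By (9), the oscillation of $F$ is at most $10$. The functions $F$ and $\langle\bar w,v(\cdot)\rangle$ are strictly convex, so their level sets are null. As in Step 2 of Lemma 4, we can subtract a constant from $F$ and choose $\gamma_0$ so that the open set
$$U'=\{x\in\operatorname{int}U:\ 0<F(x)<\tau^2,\ \ \gamma_0<\langle\bar w,v(x)\rangle<\gamma_0+\tau\}$$
has volume at least $|X|/(80q^4)$. Fix a compact $U''\subset U'$ with $|U''|\ge|X|/(100q^4)$.

Let $\mathcal X$ be the closed convex hull of $v(U')$. It has nonempty interior because $F$ is strictly convex. Let $\Gamma$ be the identity, and put $\gamma=\gamma_0+2\tau$. By (8), $A\subseteq(1+5\tau)B$. By convexity of $F$ and (9), $w(x)$ is an outer normal of $A$ at $v(x)$ for each $x\in U'$.

*Step 2 (What one halfspace removes).* Suppose that $P\supseteq A$ has at most $k$ facets and $\delta_H(P,A)<\varepsilon$. Put $\varepsilon_1=(1+6\tau)\varepsilon$. For $x\in U''$, testing against $w(x)$ shows that $v(x)-(\varepsilon_1/\tau)e_q$ has distance at least $\varepsilon$ from $A$. So some facet inequality of $P$ excludes this point.

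That inequality holds at $v(x)$, so it has the form $\tau\zeta\ge\ell(\cdot)$ with $\ell$ affine on $\mathbb R^d$. The function $\varphi=F-\ell$ is nonnegative on $U'$, and the inequality excludes exactly those lowered points for which $\varphi<\varepsilon_1$.

The Hessian of $\varphi$ is that of $F$, which is bounded and uniformly positive definite on $U$. Moreover, $\varphi(x)<\varepsilon_1$, and $\varphi\ge0$ on a ball of fixed radius around $x$. A Taylor step of length $\sqrt\varepsilon$ therefore gives $|\nabla\varphi(x)|=O(\sqrt\varepsilon)$. By strong convexity, $U\cap\{\varphi<\varepsilon_1\}$ lies within $O(\sqrt\varepsilon)$ of $x$.

For small $\varepsilon$, the minimum of $\varphi$ on $U$ is thus attained at a point of $U'$, where $\varphi\ge0$ and $\nabla\varphi=0$. Expanding at that point gives
$$|U\cap\{\varphi<\varepsilon_1\}|\le(1+o(1))\,\kappa_d(2\varepsilon_1)^{d/2}J^{-1/2},$$
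uniformly over such facet inequalities.

*Step 3 (Counting).* At most $k$ of these sets cover $U''$. Hence, as $\varepsilon\to0$,
$$k\ge(1-o(1))\,\frac{\sqrt{|X||S|}}{100q^4\,\kappa_d\,(2\varepsilon_1)^{d/2}}.$$
Insert (8), solve for $\varepsilon$, and scale the problem by $(1+5\tau)^{-1}$. The normalization used in (13) gives the stated bound. ∎

**Remark 1 (Adaptive norms).** Every method that starts from a fixed polytope and adds one halfspace per step has $k+O(1)$ facets after $k$ steps. Theorem 9 applies to all such methods, including those that change the scalarization norm during the run, as proposed in [1, 2]. When the error is measured in a fixed norm, they can improve the worst-case constant by at most a factor $(2+o(1))\lambda_q\le2+o(1)$ as $q\to\infty$.

**Remark 2 (The remaining factor).** Lemma 2 gives $\Delta_d\le(\lambda_q/2)^{d/2}$. Closing the gap between Theorems 7 and 9 by proving $\lambda_q\to1/2$ would therefore show that $\Delta_d=2^{-d+o(d)}$. This would determine the exponential rate of sphere packing.

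## 5 Conclusion

For many objectives, the worst-case constant of the norm-minimization algorithm, relative to the circumradius, depends on the norm through its Mahler volume. It is at most $1+o(1)$ for every norm, so the norm equivalence bound of [1] is not tight. For each fixed $p\ne2$ and all sufficiently large $q$, the $\ell_p$ constant is smaller than the Euclidean one. These results do not rank the norms on an individual problem or in the dimensions $q=2,3$ tested in [1].

We leave three questions open.

(i) Does $\lambda_q$ converge, and is $\lambda_q=(2+o(1))\Delta_{q-1}^{2/(q-1)}$?

(ii) Does the limit in Corollary 8 persist when the problem and the initial weights are fixed before $k\to\infty$? Theorems 7 and 9 determine that constant only within a factor $2+o(1)$.

(iii) Does the Euclidean norm maximize $\Lambda(B)$ in class (G) in every dimension?
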